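# Optimal iteration complexity of deterministic splitting methods for separable convex programming in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Peng proved an ergodic $\mathcal O(1/t)$ rate for the generalized Peaceman–Rachford splitting method, whose subproblems contain free proximal matrices. We determine, up to absolute constant factors, how many subproblems the best deterministic splitting method needs to minimize $f+g$ on $\mathbb R^l$ to accuracy $\varepsilon\le1$, when a minimizer lies in the unit ball. A subproblem minimizes $f$ or $g$ plus any lower semicontinuous superlinear function, chosen adaptively. For convex $1$-Lipschitz functions the answer is $l\log(1+1/(l\varepsilon))$. For $1$-smooth and $(1/\kappa)$-strongly convex functions, with $\kappa$ at least an absolute constant and possibly infinite, it is $l_\kappa\log(1+1/(l_\kappa\sqrt\varepsilon))$, where $l_\kappa=\min\{l,\sqrt\kappa\}$. No relation between dimension and accuracy is assumed. The first bound is attained by ordinary Peaceman–Rachford steps taken from suitably chosen points. We count subproblems, not arithmetic operations.

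**Key Words:** Convex minimization; Peaceman–Rachford splitting method; Iteration complexity; Lower bounds; Log-concave measures.

## 1 Introduction

This paper concerns the two-block convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

with convex functions $f,g$, closed convex sets $\mathcal X,\mathcal Y$, and $b\in\mathbb R^l$. A splitting method works with one of the two functions at a time. The generalized Peaceman–Rachford splitting method (GPRSM) of Sun and Liu [2] is an example. With $r^k=Ax^{k+1}+By^k-b$, it reads

$$\begin{cases}
x^{k+1}=\operatorname{argmin}_{x\in\mathcal X}\{f(x)-(\lambda^k)^\top Ax+\frac\rho2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_{G_1}^2\},\\
\lambda^{k+\frac12}=\lambda^k-\gamma\rho r^k,\\
y^{k+1}=\operatorname{argmin}_{y\in\mathcal Y}\{g(y)-(\lambda^{k+\frac12})^\top By+\frac\rho2\|\alpha r^k+B(y-y^k)\|^2+\frac12\|y-y^k\|_{G_2}^2\},\\
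\lambda^{k+1}=\lambda^{k+\frac12}-\rho(\alpha r^k+B(y^{k+1}-y^k)).
\end{cases}\tag{1.2}$$

For $G_1=G_2=0$, the choice $(\alpha,\gamma)=(1,0)$ gives the alternating direction method of multipliers (ADMM), and $(1,1)$ gives the Peaceman–Rachford splitting method (PRSM) [3]. Following [4, 5], Zhang and Peng [1] established an ergodic $\mathcal O(1/t)$ rate for (1.2). Their experiments also show a marked dependence on the parameters.

The scheme leaves much freedom. The matrices $G_1,G_2$ could be learned during the run, the penalty could be a matrix, and the quadratic terms could be replaced by Bregman distances or barriers. Adaptive scalings are an active subject; see [6, 7]. We ask how much all this freedom can achieve in the worst case.

The known lower bounds do not answer this question.

- The examples of Davis and Yin [8] concern particular methods. The recent bounds of Chen et al. [9] concern ADMM and linear-span methods built on a fixed linearized ADMM map.
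- Woodworth and Srebro [10] proved the orders $1/\varepsilon$, $1/\sqrt\varepsilon$ and $\sqrt\kappa\log(1/\varepsilon)$ for methods that use gradients and Euclidean proximal maps. Arjevani and Shamir [11] proved related bounds under a structural assumption on the method. In these constructions the dimension grows with the number of iterations.
- In fixed dimension, Nemirovsky and Yudin [12] proved the order $l\log(1/\varepsilon)$ for nonsmooth functions and sufficiently small $\varepsilon$. Their oracle is local, so the adversary sees the query point before deciding on the function near it. A subproblem of (1.2) is not local. Its solution depends on the unknown function, and one subproblem can minimize $f$ alone to any accuracy.

We determine the complexity for every dimension and accuracy. Consider $\min(f+g)$ on $\mathbb R^l$ with a minimizer in the unit ball. Allow any deterministic method whose subproblems minimize $f+h$ or $g+h$, where $h$ is an arbitrary lower semicontinuous superlinear function. For convex $1$-Lipschitz $f,g$, the optimal number of subproblems has order

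$$l\log\Big(1+\frac1{l\varepsilon}\Big).\tag{1.3}$$

For $1$-smooth, $(1/\kappa)$-strongly convex $f,g$, with $\kappa\in[\kappa_0,\infty]$ and $\kappa_0$ an absolute constant, it has order

$$l_\kappa\log\Big(1+\frac1{l_\kappa\sqrt\varepsilon}\Big),\qquad l_\kappa=\min\{l,\sqrt\kappa\}.\tag{1.4}$$

By (1.3), no deterministic adaptive choice of $\alpha,\gamma,\rho,G_1,G_2$ improves the order $1/t$ while $t\le l$. For larger $t$ the optimal error decays exponentially in $t/l$, and plain PRSM subproblems already attain this decay.

The lower bound in (1.4) also applies to gradient methods. To our knowledge it is new even for them, since the finite-dimensional bound for strongly convex functions in [12, Chap. 7] loses a factor of order $\log l_\kappa$.

The main new tool is an adversary that keeps two convex sets, one of possible solutions and one of possible multipliers. An entropy potential couples the two sets, and each subproblem raises it by at most an absolute constant.

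Sect. 2 fixes the model and collects facts about log-concave measures. Sect. 3 proves the lower bounds, and Sect. 4 proves the matching upper bounds. Sect. 5 concludes.

## 2 Preliminaries

The lower bounds are proved for the case $A=I$, $B=-I$, $b=0$, $\mathcal X=\mathcal Y=\mathbb R^l$ of (1.1). Write $F=f+g$ and $F^*=\min F$. We use two classes of pairs $(f,g)$ of convex functions on $\mathbb R^l$. In both, $F$ must have a minimizer of norm at most $1$.

- In $\mathcal L_l$, both functions are $1$-Lipschitz.
- In $\mathcal S_{l,\kappa}$, both functions have $1$-Lipschitz gradients and are $(1/\kappa)$-strongly convex. The value $\kappa=\infty$ is allowed.

In one *call*, a method chooses $\varphi\in\{f,g\}$ and a proper lower semicontinuous function $h:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It receives the lexicographically least minimizer $\tilde x$ of $\varphi+h$ and the germ of $\varphi$ at $\tilde x$. The germ determines the value, the subdifferential and all derivatives that exist there.

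A *deterministic splitting method* chooses each call, and finally an output $\hat x$, as an arbitrary function of the earlier answers. For a class $\mathcal C$, let $N(\mathcal C,\varepsilon)$ be the least integer $t\ge1$ such that some method with at most $t$ calls guarantees $F(\hat x)-F^*\le\varepsilon$ on $\mathcal C$.

An iteration of (1.2) consists of two calls whenever $\rho I+G_i\succ0$ for $i=1,2$, however the parameters were computed from the past. A gradient evaluation is also a call, with $h$ the indicator function of a point.

For probability measures $\nu,\nu'$ on $\mathbb R^N$ with densities, put

$$\operatorname{Ent}\nu=\int\log\frac{d\nu}{dY}\,d\nu,\qquad D(\nu'\|\nu)=\int\log\frac{d\nu'}{d\nu}\,d\nu'\ge0 .$$

If $\nu$ has covariance matrix $\Sigma$, put $\|z\|_\nu=\|\Sigma^{-1/2}z\|$.

**Lemma 2.1** (see [13, Sect. 5] for (I) and (II), and [14] for (III)) Let $\nu$ be a probability measure on $\mathbb R^N$ with a log-concave density.

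(I). The marginals of $\nu$ are log-concave. Every closed half-space containing the mean has measure at least $1/e$.

(II). There is an absolute constant $c_0\in(0,1)$ with the following property. If $N=2$ and $\nu$ has mean $0$ and covariance $I$, then its density is at least $c_0$ on the disc of radius $c_0$ about $0$.

(III). If the density is proportional to $\exp(\theta^\top Y-\frac12\|Y\|^2)$ on a convex set and vanishes elsewhere, then $\Sigma\preceq I$.

We fix the absolute constants

$$\eta=c_0^2/100,\qquad \tau=c_0\eta^2 .$$

They satisfy $4\eta+6\sqrt\eta\le c_0$. The next lemma lets us restrict a measure to a half-space and prescribe the new mean exactly.

**Lemma 2.2** Let $\nu$ be a probability measure on $\mathbb R^N$, $N\ge2$, with a log-concave density and mean $0$. Let $\|z\|_\nu+\eta\le c_0$. Let $H$ be either $\mathbb R^N$ or an open half-space containing $\{Y:\|Y-z\|_\nu<\eta\}$, and let $\nu(W)\ge1-\tau/2$. Then $z$ is the mean of a probability measure $\nu'\le\nu/\tau$ concentrated on $H\cap W$.

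**Proof** After a linear change of variables, $\Sigma=I$. Let $H'$ be any closed half-space containing $z$. Project onto a plane containing the normals of $H$ and $H'$. The image of $H\cap H'$ contains half of the disc of radius $\eta$ about the image of $z$. Lemma 2.1 (I), (II) give $\nu(H\cap H')\ge\pi c_0\eta^2/2$. Hence $\nu(H\cap H'\cap W)\ge\tau$.

The probability densities with respect to $\nu$ that are at most $1/\tau$ and vanish outside $H\cap W$ form a nonempty, convex, weakly compact subset of $L^2(\nu)$. So the set $M$ of their means is convex and compact. Conditioning $\nu$ on $H\cap H'\cap W$ shows that $M$ meets $H'$. Thus no hyperplane strictly separates $z$ from $M$, and $z\in M$. ∎

## 3 Lower bounds on the worst-case iteration complexity

### 3.1 A game with affine functions

We build $f$ from affine minorants and $-g$ from affine majorants. Each new affine function must leave the earlier answers unchanged. There must also remain a point above all the minorants and below all the majorants. We first treat these requirements geometrically.

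Fix an integer $d\ge125$. We use two copies of $\mathbb R^{d+1}$. The first consists of points $(x,v)\in\mathbb R^d\times\mathbb R$. The second consists of affine functions $a=(p,q)$, where $a(x)=p^\top x+q$. A point and a function are *incident* if $v=a(x)$.

A *frame* is a triple $(\xi,\bar a,\sigma)$ with $\xi\in\mathbb R^d$, $\bar a=(\bar p,\bar q)$ and $\sigma>0$. It defines the coordinates

$$x'=\frac{x-\xi}\sigma,\quad v'=\frac{v-\bar a(x)}{\sigma^2},\qquad p'=\frac{p-\bar p}\sigma,\quad q'=\frac{a(\xi)-\bar a(\xi)}{\sigma^2}.\tag{3.1}$$

Since $v-a(x)=\sigma^2(v'-p'^\top x'-q')$, these coordinates preserve incidence.

Let $K_1,K_2$ be open convex subsets of the unit balls of the two copies. A triple $(\nu_1,\nu_2,\sigma)$ is *admissible* if $\sigma>0$, each $\nu_i$ is a probability measure on $K_i$ with bounded density, and the two means are incident. The means then have the form $(\xi,\bar a(\xi))$ and $\bar a$. We call $(\xi,\bar a,\sigma)$ the triple's *own frame*. With primes referring to that frame, define

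$$J(\nu_1,\nu_2,\sigma)=\operatorname{Ent}\nu_1+\operatorname{Ent}\nu_2+\frac12\int\|(x',v')\|^2d\nu_1+\frac12\int\|(p',q')\|^2d\nu_2+\frac95\,d\log\sigma .$$

Let $\Psi(K_1,K_2)$ be the infimum of $J$ over all admissible triples.

Suppose that all triples are rewritten in one fixed frame of scale $\sigma$, with their scales divided by $\sigma$. The two integrals in $J$ do not change, and each map in (3.1) has Jacobian $\sigma^{-d-2}$. Therefore

$$J_{\rm original}=J_{\rm rewritten}+\Big(\frac d5+4\Big)\log\frac1\sigma .\tag{3.2}$$

In particular, differences of values of $J$ may be computed in any frame.

Put $E(\nu)=\operatorname{Ent}\nu+\frac12\int\|Y\|^2d\nu$. In its own frame, a triple has means $0$, scale $1$ and value $E(\nu_1)+E(\nu_2)$.

**Lemma 3.1** Suppose that $\Psi=\Psi(K_1,K_2)<\infty$. There is an admissible triple with $J\le\Psi+1$ and

$$\Big(\frac d5+4\Big)\log\frac1\sigma\le\Psi+1+2(d+1),\tag{3.3}$$

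which has the following properties in its own frame.

(I). Each $\nu_i$ is log-concave with covariance at most $I$. There is a vector $\theta_i$ such that every probability measure $\nu'$ on $K_i$ with bounded density and mean $z$ satisfies

$$E(\nu')=E(\nu_i)+D(\nu'\|\nu_i)+\theta_i^\top z .\tag{3.4}$$

(II). There is a subspace $V\subseteq\mathbb R^d$ of dimension at least $7$ such that $\|(w,0)\|_{\nu_i}\le2\|w\|$ for all $w\in V$ and $i=1,2$.

**Proof** Relative entropy with respect to the standard Gaussian is nonnegative, so $E(\nu)\ge-\frac{d+1}2\log2\pi\ge-(d+1)$. By (3.2), every admissible triple satisfies

$$J\ge\Big(\frac d5+4\Big)\log\frac1\sigma-2(d+1).$$

This bounds $J$ below for $\sigma\le1$. For $\sigma\ge1$, $J$ is bounded below because $\operatorname{Ent}$ is bounded below for measures on the unit ball. Thus $\Psi$ is finite. Choose a triple with $J\le\Psi+1$. It satisfies (3.3). We now work in its own frame.

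The open convex set $K_i$ contains the mean $0$. Hence

$$Z_i(\theta)=\int_{K_i}\exp\big(\theta^\top Y-\tfrac12\|Y\|^2\big)\,dY$$

is coercive and has a minimizer $\theta_i$. The probability measure with density proportional to the integrand at $\theta_i$ has mean $0$. Substituting its density into the definition of $D$ gives (3.4) for this measure. So it minimizes $E$ among measures on $K_i$ with mean $0$.

Replace $\nu_i$ by this measure. The frame is unchanged and $J$ does not increase. Lemma 2.1 (III) completes the proof of (I).

For (II), put $Q=\int\|x\|^2d\nu_1+\int\|p\|^2d\nu_2$. Changing the scale from $1$ to $\sqrt{4/5}$ lowers $J$ by at most $1$. Since $v$ and $q$ have variance at most $1$, this gives

$$\frac Q8+\frac9{16}-\frac9{10}\,d\log\frac54\ge-1 .$$

Thus $Q\ge1.6d-12.5\ge3d/2$.

The two covariance matrices have $2d+2$ eigenvalues in total, all at most $1$. If $m$ of them are below $1/4$, then $3d/2\le2d+2-3m/4$, so $m\le(2d+8)/3$. Let $V$ consist of those $w$ for which $(w,0)$ is orthogonal to the corresponding $m$ eigenvectors. Then $\dim V\ge(d-8)/3\ge7$, and the norm bounds hold. ∎

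The next lemma is the central estimate. Its constant does not depend on $d$.

**Lemma 3.2** Take a triple as in Lemma 3.1 and use its own frame. For $i=1,2$, let $H_i$ be an open half-space with a boundary point of $\|\cdot\|_{\nu_i}$-norm at most $2\eta$. Let $W\subset\mathbb R^{d+1}$ be the set of vectors whose first $d$ coordinates have norm less than $\sqrt{2d/\tau}$. Replacing $K_i$ by $K_i\cap H_i\cap W$ for $i=1,2$ increases $\Psi$ by at most

$$C_0=2+4\log(1/\tau)+4/\tau .$$

**Proof** Choose $z_i$ with $\|z_i\|_{\nu_i}\le3\eta$ such that $H_i$ contains the open $\|\cdot\|_{\nu_i}$-ball of radius $\eta$ about $z_i$. The covariances are at most $I$, so also $\|z_i\|\le3\eta$. Write $z_1=(x_1,v_1)$ and $z_2=(p_2,q_2)$. These need not be incident, but the defect

$$\zeta=v_1-p_2^\top x_1-q_2$$

satisfies $|\zeta|\le6\eta+9\eta^2\le9\eta$.

Since $\dim V\ge7$, there is a unit vector $w\in V$ such that $(w,0)$ is orthogonal to $z_1,z_2,\theta_1,\theta_2$ and to the normals of $H_1,H_2$. Choose $\beta_1,\beta_2$ with $\beta_1\beta_2=\zeta$ and $|\beta_i|\le3\sqrt\eta$. Put

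$$z_i^+=z_i+\beta_i(w,0).$$

Then $z_1^+$ and $z_2^+$ are incident, and $\theta_i^\top z_i^+=\theta_i^\top z_i$. Moreover $\|z_i^+\|_{\nu_i}+\eta\le4\eta+6\sqrt\eta\le c_0$, and $H_i$ contains the open $\|\cdot\|_{\nu_i}$-ball of radius $\eta$ about $z_i^+$.

Markov's inequality gives $\nu_i(W)\ge1-\tau/2$. By Lemma 2.2 there are probability measures $\nu_i^+\le\nu_i/\tau$ on $K_i\cap H_i\cap W$ with means $z_i^+$. So $(\nu_1^+,\nu_2^+,1)$ is admissible for the new sets. Denote its value by $J^+$, and denote the value of the original triple by $J$.

Let $\xi^+$ and $p^+$ be the first $d$ coordinates of $z_1^+$ and $z_2^+$. Both have norm at most $1$. By incidence, the first integral in $J^+$ equals

$$\int\|x-\xi^+\|^2d\nu_1^++\operatorname{Var}_{\nu_1^+}\big(v-(p^+)^\top x\big).$$

The first term is at most $\int\|Y\|^2d\nu_1^+$. The second is at most $\tau^{-1}\int(v-(p^+)^\top x)^2d\nu_1\le2/\tau$. The second integral in $J^+$ is bounded in the same way, using the linear form $q+p^\top\xi^+$. Since $D(\nu_i^+\|\nu_i)\le\log(1/\tau)$, identity (3.4) yields

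$$J^+-J\le\theta_1^\top z_1+\theta_2^\top z_2+2\log(1/\tau)+2/\tau .\tag{3.5}$$

Now repeat the construction with $-z_1,-z_2$ in place of $z_1,z_2$, and with the whole space in place of $H_1,H_2$. This gives a triple admissible for $(K_1,K_2)$, whose value $J^-$ satisfies

$$-1\le J^--J\le-\theta_1^\top z_1-\theta_2^\top z_2+2\log(1/\tau)+2/\tau .\tag{3.6}$$

Combining (3.5) and (3.6) gives $J^+-J\le C_0-1$. Since $J$ exceeds the old infimum by at most $1$, the assertion follows. ∎

Consider the following game in $\mathbb R^l$. Round $k=1,2,\dots$ has three moves.

1. The opponent announces a sign $s_k\in\{+1,-1\}$.
2. We announce an affine function $a_k$ with gradient $p_k$, a point $\xi_k$ and a number $\sigma_k>0$.
3. The opponent announces an arbitrary point $x_k\in\mathbb R^l$.

**Lemma 3.3** There are absolute constants $0<c\le1\le C$ such that, for every integer $1\le d\le l$, we have a strategy that ensures, for all $k$ and all $j<k$,

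$$s_j(a_k-a_j)(x_j)<0,\tag{3.7}$$

$$s_j(a_k-a_j)(\xi_k)\ge c\sigma_j^2,\tag{3.8}$$

$$\|p_k-p_j\|\le r_j,\quad\|\xi_k-\xi_j\|\le r_j,\qquad\text{where } r_j=C\sqrt d\,\sigma_j,\tag{3.9}$$

$$\|p_k\|\le1,\quad\|\xi_k\|\le1,\quad\sigma_k^2\ge\frac cd\,e^{-Ck/d}.\tag{3.10}$$

**Proof** *The case $d\ge125$.* We play in the first $d$ coordinates and project the opponent's points onto them. Initially $K_1$ and $K_2$ are the open unit balls.

The unit ball contains a cube of side $(d+1)^{-1/2}$, and each coordinate of its uniform measure has variance at most $1/(d+1)$. The two uniform measures with $\sigma=(d+1)^{-1/2}$ therefore show that initially

$$\Psi\le\Big(\frac d{10}+1\Big)\log(d+1)+2(d+1).\tag{3.11}$$

In round $k$, take the triple of Lemma 3.1, its own frame $(\xi,\bar a,\sigma)$, and a unit vector $w\in V$. Announce

$$\xi_k=\xi,\qquad\sigma_k=\sigma,\qquad a_k(x)=\bar a(x)+\eta\sigma w^\top(x-\xi).$$

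The point $(\xi_k,a_k(\xi_k))$ is the mean of $\nu_1$, so it lies in $K_1$. The function $a_k$ has frame coordinates $(\eta w,0)$. By Lemma 2.2 it is the mean of a probability measure on $K_2$, so it lies in $K_2$.

Once $x_k$ is announced, put

$$H_1=\{(x,v):s_k(v-a_k(x))>\eta^2\sigma^2\},\qquad H_2=\{a:s_k(a-a_k)(x_k)<0\}.$$

In frame coordinates, $(-s_k\eta w,0)$ is a boundary point of $H_1$ and $(\eta w,0)$ is a boundary point of $H_2$. Thus Lemma 3.2 applies. We replace $K_i$ by $K_i\cap H_i\cap W$.

The sets only shrink, and all later announcements belong to them. This gives (3.7)–(3.9) and the first two bounds in (3.10). By (3.3), (3.11) and Lemma 3.2,

$$\Big(\frac d{10}+2\Big)\log\frac1{\sigma_k^2}\le\Big(\frac d{10}+1\Big)\log(d+1)+4d+5+C_0k .$$

Hence $\log(1/\sigma_k^2)\le\log(d+1)+40+10C_0k/d$, which is the last bound in (3.10).

*The case $d<125$.* We play in the first coordinate and use the frames (3.1) in dimension one. Each frame determines two sets, given in its coordinates by $(x',v')\in(-1,1)^2$ and $(p',q')\in(-1,1)^2$. Start with the frame $(0,0,\frac12)$, and in each round announce the current frame as $(\xi_k,a_k,\sigma_k)$.

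In the coordinates of that frame, $a_k=0$. Given $s=s_k$ and $x_k$ in these coordinates, choose $p^+=\pm\frac12$ with $sp^+x_k\le0$. The next frame is

$$\xi^+=sp^+,\qquad a^+(x)=p^+x-s/8,\qquad\sigma^+=1/32 .$$

Note that $a^+(\xi^+)=s/8$. On the two new sets we have

$$|x-\xi^+|<\tfrac1{32},\quad|v-\tfrac s8|<\tfrac1{16},\qquad|p-p^+|<\tfrac1{32},\quad|q+\tfrac s8|<\tfrac1{16}.$$

So the new sets lie inside the old ones, and they satisfy $sv>1/16$ and $s(px_k+q)<0$, respectively. This gives (3.7)–(3.9) and the first two bounds in (3.10). Finally, $\sigma_k=32^{1-k}/2$ and $d<125$ give the last bound, after adjusting $c$ and $C$. ∎

### 3.2 Worst-case problems for arbitrary subproblems

We now turn the strategy into a resisting oracle in the sense of [12]. Smoothing a hard nonsmooth function by infimal convolution is a known device; see [15]. Here the affine pieces need additional corrections, because the same smoothing parameter must work at all scales $\sigma_k$.

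**Theorem 3.4** There are absolute constants $c_1,C,\kappa_0>0$ with the following property. Fix a deterministic splitting method with at most $t$ calls, and an integer $1\le d\le l$.

(I). On some problem in $\mathcal L_l$, its output satisfies $F(\hat x)-F^*\ge\dfrac{c_1}d\,e^{-Ct/d}$.

(II). If $\kappa\ge\kappa_0d^2$, then on some problem in $\mathcal S_{l,\kappa}$, its output satisfies $F(\hat x)-F^*\ge\dfrac{c_1}{d^2}\,e^{-Ct/d}$.

**Proof** We may assume that exactly $t$ calls are made. Take $c,C$ from Lemma 3.3 and put $\kappa_0=2(18C^2/c)^2$. For (I), put $\mu=0$ and $\omega=1$. For (II), put $\mu=\omega=c/(18C^2d)$. In both cases,

$$\mu\le1,\qquad 9\mu r_k^2\le c\sigma_k^2/2 .\tag{3.12}$$

For a finite convex function $\phi$, let

$$\mathcal M\phi(x)=\min_u\Big\{\phi(u)+\frac{\|x-u\|^2}{2\mu}\Big\}$$

be its Moreau envelope, and call the minimizer the proximal point of $x$. For $\mu=0$, let $\mathcal M\phi=\phi$ and let the proximal point be $x$ itself. The map $\mathcal M$ preserves order, and proximal points depend continuously on $x$. For an affine function $a$ with gradient $p$,

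$$\mathcal M\big(a+\tfrac\mu2\|p\|^2\big)=a.\tag{3.13}$$

*Step 1: the pieces.* We play the strategy of Lemma 3.3. After our move in round $k$, define

$$\delta_k=\frac\mu2\min_{j\le k}\big(2p_j^\top p_k-\|p_j\|^2+r_j^2\big),$$

and let $j(k)$ attain the minimum. The expression in parentheses equals $\|p_k\|^2-\|p_k-p_j\|^2+r_j^2$. So (3.9) and the definition give

$$\frac\mu2\|p_k\|^2\le\delta_k\le\frac\mu2(\|p_k\|^2+r_k^2),\qquad\delta_m\le\delta_k+\mu p_{j(k)}^\top(p_m-p_k)\quad(m>k).\tag{3.14}$$

Next, put

$$S_k=\{u:\|u-\xi_j+s_k\mu p_j\|\le2r_j\ \text{ for all }j\le k\},\qquad\psi_k(x)=\frac\mu2\max_{u\in S_k}\|x-u\|^2 .$$

By (3.9), $S_k$ contains $\xi_m-s_k\mu p_m$ for every $m\ge k$. Its diameter is at most $4r_k$. If $m>k$ and $s_m=s_k$, then $S_m\subseteq S_k$, and hence $\psi_m\le\psi_k$. The piece of round $k$ is the $\mu$-strongly convex function

$$\phi_k=s_ka_k+\delta_k+\psi_k .$$

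*Step 2: answering the calls.* For $k\le t$, let $s_k=+1$ if the $k$th call concerns $f$, and $s_k=-1$ if it concerns $g$. Let $h_k$ be the function supplied by the method, and put

$$U_k=\max\{\phi_j:j\le k,\ s_j=s_k\}.$$

Answer the call as if the function were $\omega\mathcal MU_k$. Let $\tilde x_k$ be the returned point and $u_k$ its proximal point for $U_k$. In the game, let the opponent announce

$$x_k=u_k+s_k\mu p_{j(k)}.$$

For every $m>k$, (3.14) and (3.7) then give

$$s_ka_m(u_k)+\delta_m-s_ka_k(u_k)-\delta_k\le s_k(a_m-a_k)(x_k)<0 .\tag{3.15}$$

*Step 3: the final problem.* After the output $\hat x$ is produced, play three more rounds. Take $s_{t+1}=+1$, $x_{t+1}=\hat x$ and $s_{t+2}=-1$. The opponent's other moves are arbitrary. Put $T=t+3$ and

$$\Delta=\frac c2\min_{k<T}\sigma_k^2 .$$

For $s=\pm1$, put $u^s=\xi_T-s\mu p_T$ and define

$$\phi^s(x)=sa_T(x)+\frac\mu2\|p_T\|^2+\frac\mu2\|x-u^s\|^2-\Delta,\qquad U^s=\max\Big\{\phi^s,\max_{k<T,\ s_k=s}\phi_k\Big\}.$$

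The problem is $f=\omega\mathcal MU^{+1}$, $g=\omega\mathcal MU^{-1}$.

In case (I), both functions are $1$-Lipschitz by (3.10). In case (II), $U^s$ is $\mu$-strongly convex. So $\mathcal MU^s$ has a $(1/\mu)$-Lipschitz gradient and is strongly convex with modulus $\mu/(1+\mu^2)\ge\mu/2$. Thus $f$ and $g$ have $1$-Lipschitz gradients and strong convexity modulus at least $\mu^2/2=1/(\kappa_0d^2)\ge1/\kappa$.

*Step 4: the answers were correct.* Fix $k\le t$ and $s=s_k$. By (3.15) and $\psi_m\le\psi_k$, every later piece $\phi_m$ of $U^s$ is strictly below $\phi_k$ at $u_k$. The same holds for $\phi^s$, because $u^s\in S_k$ and $\frac\mu2\|p_T\|^2\le\delta_T$.

Hence $U^s\ge U_k$ everywhere, with equality near $u_k$. By continuity of proximal points, $\mathcal MU^s\ge\mathcal MU_k$ everywhere, with equality near $\tilde x_k$. The minimizers of $\omega\mathcal MU^s+h_k$ therefore form a subset of those of $\omega\mathcal MU_k+h_k$, and this subset contains $\tilde x_k$. So the least minimizer and the germ are unchanged. By induction, the method makes the same calls on $(f,g)$ and outputs $\hat x$.

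*Step 5: the error.* Let $k<T$ and $s=s_k$. By (3.14) and $\psi_k(u^s)\le8\mu r_k^2$,

$$\begin{aligned}
\phi_k(u^s)+\frac\mu2\|p_T\|^2&\le sa_k(\xi_T)+\frac\mu2\big(\|p_k-p_T\|^2+r_k^2\big)+8\mu r_k^2\\
&\le sa_T(\xi_T)-c\sigma_k^2+9\mu r_k^2\\
&\le sa_T(\xi_T)-\Delta .
\end{aligned}$$

The second line uses (3.8) and (3.9), and the third uses (3.12). Also, $\phi^s(u^s)+\frac\mu2\|p_T\|^2=sa_T(\xi_T)-\Delta$. Using $u^s$ as a trial point in the envelope, we obtain

$$\mathcal MU^s(\xi_T)\le sa_T(\xi_T)-\Delta .$$

On the other hand, (3.13) gives $\mathcal MU^s\ge sa_T-\Delta$ everywhere. Adding over $s=\pm1$ shows that $\xi_T$ minimizes $F$, with $F^*=-2\omega\Delta$. Since $\|\xi_T\|\le1$, the problem belongs to the required class.

By (3.13) and (3.14), $f\ge\omega a_{t+1}$ and $g\ge-\omega a_{t+2}$. Thus (3.7) gives

$$F(\hat x)\ge\omega(a_{t+1}-a_{t+2})(\hat x)>0 .$$

It follows from (3.10) that

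$$F(\hat x)-F^*\ge2\omega\Delta\ge\frac{\omega c^2e^{-2C}}d\,e^{-Ct/d}.$$

Substituting the two values of $\omega$ proves (I) and (II). ∎

## 4 Matching upper bounds

### 4.1 Peaceman–Rachford steps from recentred points

This subsection treats the general model (1.1), assuming that the subproblems below have solutions. Write $u=(x,y)$ and $\Phi(u)=f(x)+g(y)$. For $z\in\mathbb R^l$, a *PRSM step from $z$* is

$$\begin{cases}
x\in\operatorname{argmin}_{x'\in\mathcal X}\{f(x')+\frac\rho2\|Ax'-z\|^2\},\\
\bar\lambda=\rho(z-Ax),\\
y\in\operatorname{argmin}_{y'\in\mathcal Y}\{g(y')-\bar\lambda^\top By'+\frac\rho2\|Ax+By'-b\|^2\},\\
r=Ax+By-b .
\end{cases}\tag{4.1}$$

These are the subproblems of (1.2) with $\alpha=\gamma=1$, $G_1=G_2=0$ and $z=b-By^k+\lambda^k/\rho$. The following inequality is standard; compare [5, 8].

**Lemma 4.1** For every feasible point $\tilde u=(\tilde x,\tilde y)$ of (1.1) and every $\lambda\in\mathbb R^l$, the step (4.1) satisfies

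$$\Phi(u)-\Phi(\tilde u)-\lambda^\top r\le\rho\big(r^\top(z-\tilde z)-\|r\|^2\big),\qquad\tilde z=A\tilde x+\lambda/\rho .\tag{4.2}$$

**Proof** The optimality conditions give

$$f(x)-f(\tilde x)\le\bar\lambda^\top A(x-\tilde x),\qquad g(y)-g(\tilde y)\le(\bar\lambda-\rho r)^\top B(y-\tilde y).$$

Add these inequalities, and use $B(y-\tilde y)=r-A(x-\tilde x)$ and $\bar\lambda+\rho Ax=\rho z$. ∎

We choose the points $z$ by a Gaussian version of the centre-of-gravity method (see [12]). The comparison of two Gaussians in the proof comes from Bayesian online learning [16]. The final weights are an accuracy certificate in the sense of [17].

Given $z^0\in\mathbb R^l$, $R>0$ and an integer $t\ge1$, put

$$\sigma^2=\frac{R^2}{l\,(e^{t/(4l)}-1)},\qquad\nu_0=\mathcal N\Big(z^0,\big(\sigma^2+\tfrac{R^2}l\big)I\Big).$$

For $k=1,\dots,t$, let $z^k$ be the mean of $\nu_{k-1}$, and let $(u^k,r^k)$ be the result of a PRSM step from $z^k$. If $r^k=0$, stop and output $\hat u=u^k$. Otherwise put

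$$V_k(z)=\max\Big\{0,\ 1-\frac{(r^k)^\top(z^k-z)}{4\sigma\|r^k\|}\Big\},$$

and let $\nu_k$ be the probability measure proportional to $e^{-V_k}\nu_{k-1}$. After $t$ steps, choose weights $\omega_k\ge0$ with sum $1$ that minimize

$$\max_{\|\tilde z-z^0\|\le R}\ \sum_{k=1}^t\omega_k\big((r^k)^\top(z^k-\tilde z)-\|r^k\|^2\big),\tag{4.3}$$

and output $\hat u=\sum_k\omega_ku^k$.

**Theorem 4.2** For every feasible $\tilde u$ and every $\lambda$ with $\|A\tilde x+\lambda/\rho-z^0\|\le R$, the output $\hat u=(\hat x,\hat y)$ satisfies

$$\Phi(\hat u)-\Phi(\tilde u)-\lambda^\top(A\hat x+B\hat y-b)\le\frac{4\rho R^2}{l\,(e^{t/(4l)}-1)}\le\frac{16\rho R^2}t .\tag{4.4}$$

**Proof** If some $r^k=0$, the assertion follows from (4.2). Otherwise put $Z=\int\exp(-\sum_kV_k)\,d\nu_0$.

Each $\nu_{k-1}$ is log-concave, and $V_k\ge1$ on a closed half-space containing its mean. By Lemma 2.1 (I),

$$\int e^{-V_k}d\nu_{k-1}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$

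Multiplying over $k$ gives $\log Z<-t/4$.

Suppose that some $\tilde z$ with $\|\tilde z-z^0\|\le R$ satisfies $(r^k)^\top(z^k-\tilde z)-\|r^k\|^2\ge4\sigma^2$ for all $k$. Then $(r^k)^\top(z^k-\tilde z)\ge4\sigma\|r^k\|$, so

$$V_k(z)\le\max\Big\{0,\frac{(r^k)^\top(z-\tilde z)}{4\sigma\|r^k\|}\Big\}.$$

For $\tilde\nu=\mathcal N(\tilde z,\sigma^2I)$, we therefore have $\int V_k\,d\tilde\nu\le1/(4\sqrt{2\pi})<1/8$. The formula for the relative entropy of two Gaussians gives

$$D(\tilde\nu\|\nu_0)\le\frac l2\log\Big(1+\frac{R^2}{l\sigma^2}\Big)=\frac t8 .$$

By Jensen's inequality,

$$\log Z\ge-\sum_k\int V_k\,d\tilde\nu-D(\tilde\nu\|\nu_0)\ge-\frac t4,$$

which is a contradiction.

So no such $\tilde z$ exists. By the minimax theorem, the minimum of (4.3) is at most $4\sigma^2$. Averaging (4.2) with the weights $\omega_k$ and using the convexity of $\Phi$ gives (4.4). ∎

### 4.2 The iteration complexity of the two classes

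Write

$$\Lambda(d,\varepsilon)=d\log\Big(1+\frac1{d\varepsilon}\Big).$$

For $d\ge1$ and $0<\varepsilon\le1$, we have $\log2\le\Lambda(d,\varepsilon)\le1/\varepsilon$.

**Theorem 4.3** There are absolute constants $c_2,C_2,\kappa_0>0$ such that, for all $l\ge1$, $\varepsilon\in(0,1]$ and $\kappa\in[\kappa_0,\infty]$,

$$c_2\,\Lambda(l,\varepsilon)\le N(\mathcal L_l,\varepsilon)\le C_2\,\Lambda(l,\varepsilon),\tag{4.5}$$

$$c_2\,\Lambda(l_\kappa,\sqrt\varepsilon)\le N(\mathcal S_{l,\kappa},\varepsilon)\le C_2\,\Lambda(l_\kappa,\sqrt\varepsilon),\tag{4.6}$$

where $l_\kappa=\min\{l,\sqrt\kappa\}$. The upper bound in (4.5) uses only PRSM steps with $\rho=1$.

**Proof** All constants in $\mathcal O(\cdot)$ below are absolute.

*Lower bounds.* Let $t=N(\mathcal L_l,\varepsilon)$, and apply Theorem 3.4 (I) with $d=\min\{t,l\}$. If $t\le l$, then $\varepsilon\ge c_1e^{-C}/t$, so $\Lambda(l,\varepsilon)\le1/\varepsilon=\mathcal O(t)$. If $t>l$, then $1/(l\varepsilon)\le e^{Ct/l}/c_1$, so

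$$\Lambda(l,\varepsilon)\le l\log(1+1/c_1)+Ct=\mathcal O(t).$$

For $\mathcal S_{l,\kappa}$, put $d_\kappa=\min\{l,\lfloor\sqrt{\kappa/\kappa_0}\rfloor\}$. Take square roots in Theorem 3.4 (II) and argue in the same way. This gives $\Lambda(d_\kappa,\sqrt\varepsilon)=\mathcal O(N(\mathcal S_{l,\kappa},\varepsilon))$. Since $l_\kappa/(2\sqrt{\kappa_0})\le d_\kappa\le l_\kappa$, the lower bound in (4.6) follows.

*Upper bound for $\mathcal L_l$.* Let $x^*$ be a minimizer in the unit ball. Apply Theorem 4.2 with $\rho=1$, $z^0=0$, $R=2$ and $\tilde u=(x^*,x^*)$, and maximize over $\|\lambda\|\le1$. We obtain

$$F(\hat x)-F^*\le f(\hat x)+g(\hat y)+\|\hat x-\hat y\|-F^*\le\frac{16}{l\,(e^{t/(4l)}-1)} .$$

So $\lceil4l\log(1+16/(l\varepsilon))\rceil=\mathcal O(\Lambda(l,\varepsilon))$ steps suffice, each with two calls.

*Upper bound for $\mathcal S_{l,\kappa}$.* The gradient of $F$ is $2$-Lipschitz. Hence $t$ steps of Nesterov's accelerated gradient method from $x^0$ give an error of at most $8\|x^0-x^*\|^2/t^2$ [18, Sect. 2.2].

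If $\varepsilon\ge l_\kappa^{-2}$, this method needs $\mathcal O(\varepsilon^{-1/2})=\mathcal O(\Lambda(l_\kappa,\sqrt\varepsilon))$ steps from $x^0=0$. So assume $\varepsilon<l_\kappa^{-2}$. Then $\Lambda(l_\kappa,\sqrt\varepsilon)$ has the same order as

$$l_\kappa\Big(1+\log\frac1{l_\kappa^2\varepsilon}\Big).\tag{4.7}$$

First take $3\lceil l_\kappa\rceil$ accelerated steps to reach a point $\bar x$ with $F(\bar x)-F^*\le l_\kappa^{-2}$.

Suppose that $l_\kappa=\sqrt\kappa$. Strong convexity gives $\|x-x^*\|^2\le\kappa(F(x)-F^*)$, so each restarted run of $\lceil4\sqrt\kappa\rceil$ steps halves the error. This gives the order (4.7).

Suppose instead that $l_\kappa=l$. Put $\lambda^*=\nabla f(x^*)=-\nabla g(x^*)$ and

$$D_f(x)=f(x)-f(x^*)-(\lambda^*)^\top(x-x^*),\qquad D_g(y)=g(y)-g(x^*)+(\lambda^*)^\top(y-x^*).$$

These functions are nonnegative and have $1$-Lipschitz gradients. Hence $\|\nabla D_f\|^2\le2D_f$ and $\|\nabla D_g\|^2\le2D_g$. Their sum is $F-F^*$, so $\|\nabla f(\bar x)-\lambda^*\|\le\sqrt2/l$.

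Apply Theorem 4.2 with $\rho=1/l$, $z^0=l\nabla f(\bar x)$ and $R=4$. It covers $\tilde u=(x^*,x^*)$ and every $\lambda$ with $\|\lambda-\lambda^*\|\le1/l$. Thus

$$D_f(\hat x)+D_g(\hat y)+\frac{\|\hat x-\hat y\|}l\le e_t,\qquad e_t=\frac{64}{l^2(e^{t/(4l)}-1)} .$$

Smoothness gives $D_g(\hat x)\le2D_g(\hat y)+\|\hat x-\hat y\|^2$, and hence $F(\hat x)-F^*\le2e_t+l^2e_t^2$. For $t=\lceil4l\log(1+192/(l^2\varepsilon))\rceil$ we have $e_t\le\varepsilon/3$. Since $l^2\varepsilon<1$, the error is at most $\varepsilon$. This $t$ again has the order (4.7). ∎

**Remark 4.4** On $\mathcal L_l$, an output pair $(\hat x,\hat y)$ satisfies

$$F(\hat x)-F^*\le\max_{\|\lambda\|\le1}\{f(\hat x)+g(\hat y)-F^*-\lambda^\top(\hat x-\hat y)\}.$$

The right-hand side is the gap estimated in [1, Theorem 3.2], tested at the points $(x^*,x^*,\lambda)$ with $\|\lambda\|\le1$. So Theorem 3.4 (I) bounds that gap from below. It also bounds the sum of the absolute objective error and the constraint violation from below.

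**Remark 4.5** With a well-chosen constant penalty, PRSM converges on $\mathcal S_{l,\kappa}$ with the linear factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [19]. For $\kappa\ge\kappa_0$ and $l\ge\sqrt\kappa$, Theorem 3.4 (II) shows that no deterministic splitting method improves the exponent $t/\sqrt\kappa$ by more than a constant factor. This holds for arbitrarily large $t$ in that fixed dimension.

## 5 Conclusions

We have determined the number of subproblems required by deterministic splitting methods, up to absolute constant factors, in every dimension and at every accuracy $\varepsilon\le1$. The result covers Lipschitz convex functions, smooth convex functions, and smooth strongly convex functions whose condition number exceeds an absolute constant. In the worst case, adaptive proximal matrices and nonquadratic subproblems gain only a constant factor over Euclidean proximal steps and gradients.

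The results have three limitations. The lower bounds use an adaptive adversary, so they do not cover randomized methods. They assume that both functions are accessed only through subproblems. Finally, the method of Sect. 4.1 computes means of log-concave measures, and we make no claim about its arithmetic cost.

## References

1 Zhang, X.Q., Peng, J.W.: Iteration complexity on the generalized Peaceman-Rachford splitting method for separable convex programming. Preprint

2 Sun, M., Liu, J.: Generalized Peaceman-Rachford splitting method for separable convex programming with applications to image processing. J. Appl. Math. Comput. 51, 605-622 (2016)

3 Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964-979 (1979)

4 He, B.S., Yuan, X.M.: On the O(1/n) convergence rate of the Douglas-Rachford alternating direction method. SIAM J. Numer. Anal. 50, 700-709 (2012)

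5 He, B.S., Liu, H., Wang, Z.R., Yuan, X.M.: A strictly contractive Peaceman-Rachford splitting method for convex programming. SIAM J. Optim. 24, 1011-1040 (2014)

6 Verheijen, P.C.N., Goswami, D., Lazar, M.: SuperADMM: solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608 (2025)

7 Zhang, W., Gao, W., Udell, M.: Operator splitting methods with online scaling. arXiv:2609.10732 (2026)

8 Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. arXiv:1406.4834 (2014)

9 Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)

10 Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. 29 (2016)

11 Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Adv. Neural Inf. Process. Syst. 28 (2015)

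12 Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

13 Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 307-358 (2007)

14 Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366-389 (1976)

15 Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1-14 (2015)

16 Kakade, S.M., Ng, A.Y.: Online bounds for Bayesian algorithms. Adv. Neural Inf. Process. Syst. 17 (2004)

17 Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52-78 (2010)

18 Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

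19 Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Autom. Control 62, 532-544 (2017)
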